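# Federated TD Learning over State-Dependent Erasure Channels: How Much Memory a Linear Speedup Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dal Fabbro, Mitra and Pappas proved that $N$ agents running quantized TD learning for $T$ rounds over erasure channels attain mean-square error $\tilde O(1/(NT))$, provided that erasures are independent of the data. We determine how far this guarantee extends when the delivery probability is an unknown function of the agent's state, known only to be at least $p$. Suppose that an observation is still available to its agent $j$ rounds later with probability $\beta_j$. For slowly growing mixing times, the minimax error is, up to subpolynomial factors,

$$\max_{j\ge0}\ \min\left\{\Big(\frac{1-p}{1+p}\Big)^{2j},\ \frac{(1-p)^j}{\beta_jNT}\right\}.$$

Memoryless agents therefore face an error floor. If $\beta_j=\beta^j$, a linear speedup is possible exactly when $\beta\ge1-p$. The lower bound allows unlimited rate and full feedback, while the matching protocol uses one-bit packets and no feedback. Finally, a variant of `QFedTD` that stores one packet recovers the original rate even under adaptive erasures that are correlated across agents.

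## 1. Introduction

Does a team of learners still benefit from its size when the messages it loses are not a fair sample of the messages it sends? In federated policy evaluation, $N$ agents follow one policy and report to a server, hoping for an $N$-fold reduction in error. Dal Fabbro, Mitra and Pappas [1] established this speedup under Markovian sampling, quantization and packet drops. Their algorithm, `QFedTD`, stores nothing at the agents, and its guarantee does not involve the number of states. They assume that drops are independent of everything else, and conjecture that the analysis extends to more realistic channels [1, Remark 1].

For a mobile agent, however, the same state determines both the reward and the quality of the link. This leads us to ask: *what must agents remember for the speedup to survive erasures that depend on their states?*

To our knowledge, existing results do not answer this question. Other analyses of federated or rate-limited TD learning assume lossless links [2–5]. Methods for unknown client availability [6, 7] correct imbalances between clients, but treat each delivered stochastic gradient as unbiased. The closest work is in statistics. Robins and Ritov [8] showed that unknown selection probabilities on a rich covariate space preclude uniformly consistent estimation; see [9, 10] for quantitative relatives. Our floor for memoryless agents is a version of that phenomenon. In those problems, each sample has one chance of being observed. Our subject is what coding, retransmission and feedback can achieve beyond that.

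**Contributions.** Our first contribution is a lower bound for all protocols in terms of how long observations are retained (Theorem 1). A version of it holds even when the value function lies exactly in the span of the features.

Our second contribution is a matching protocol (Theorem 2). Together, these results give the critical forgetting rate, the error exponent below it, and the critical length of a replay window (Corollary 1). The optimal bias is exponentially smaller than the worst-case probability of losing every copy of a sample.

Our third contribution is `HoldFedTD`, which retains the rate of [1] on every causal channel with conditional delivery probability at least $p$ (Theorem 3).

We borrow several ideas. That the never-observed cell cannot be identified is familiar from capture–recapture [11], and signed weights against erasures appear in population recovery [12]. Our random holding times are a form of randomized truncation [13]. The analysis of `HoldFedTD` combines virtual iterates from error feedback [4, 14], the Poisson equation [15], and an induction in the style of [16].

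## 2. System Model and Problem Formulation

**Policy Evaluation with Linear Function Approximation.** The policy induces an irreducible, aperiodic kernel $P$ on a finite set $\mathcal S$, with stationary law $\pi$, rewards $|R(s)|\le1$ and discount $\gamma\in(0,1)$. The features $\phi(s)\in\mathbb R^m$ satisfy $\|\phi(s)\|\le1$ and $\mathbb E_\pi[\phi\phi^\top]\succeq\omega I$, where $0<\omega\le1/m$.

Let $d(k)=\max_s\|P^k(s,\cdot)-\pi\|_{\rm TV}$. We assume $d(\tau)\le1/4$ for an integer $\tau\ge1$, so that $d(k)\le2^{-\lfloor k/\tau\rfloor}$ [17].

The agents follow independent trajectories from a common state $s_0$. In round $k=0,\dots,T-1$, agent $i$ observes $o_{i,k}=(s_{i,k},R(s_{i,k}),s_{i,k+1})$. For $o=(s,r,s')$, the TD direction is

$$g(\theta,o)=\big(r+\gamma\phi(s')^\top\theta-\phi(s)^\top\theta\big)\phi(s).$$

It is affine and 2-Lipschitz in $\theta$, with norm at most $1+2\|\theta\|$. Its stationary mean $\bar g$ has a unique zero $\theta^*$. With $\lambda=\omega(1-\gamma)$, we have [18]

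$$\langle\theta-\theta^*,\bar g(\theta)\rangle\le-\lambda\|\theta-\theta^*\|^2.\tag{1}$$

In particular, $\|\theta^*\|\le1/\lambda$.

**Communication Model.** Fix $0<p<\bar p\le1$. Each agent sends one packet per round, and $b_{i,k}$ indicates its delivery. Given the trajectories, the $b_{i,k}$ are independent, with

$$\mathbb P(b_{i,k}=1\mid\text{trajectories})=z(s_{i,k+1})$$

for a function $z:\mathcal S\to[p,\bar p]$. The model of [1] has constant $z$. Our principal case is $\bar p=1$, where only a lower bound on reliability is known. A protocol knows $\mathcal S,\phi,s_0$ and the numerical parameters, but not $P$, $R$ or $z$.

**Definition 1 (Retention profile).** Let $1=\beta_0\ge\beta_1\ge\dots\ge0$. A protocol with this profile has a public seed $U$, independent of the trajectories and erasures. The seed determines lifetimes $H_{i,t}\in\{1,2,\dots,\infty\}$ with $\mathbb P(H_{i,t}>j)\le\beta_j$. Agent $i$'s packet in round $k$ may have any length and may be any function of

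- the seed;
- everything the server has received before round $k$, including the erasure pattern;
- the observations $o_{i,t}$ with $t\le k<t+H_{i,t}$.

After $T$ rounds, the server outputs an estimate $\hat\theta$.

`QFedTD` has $\beta_1=0$. A replay window of length $L$ has $\beta_j=\mathbf 1\{j<L\}$. An agent whose unlimited memory is wiped with probability $1-\beta$ in each round has $\beta_j=\beta^j$. Between wipes, it may use any coding or retransmission scheme.

**Objective and Challenges.** Let $\mathcal R^*$ be the infimum, over protocols with a given profile, of the worst-case value of $\mathbb E\|\hat\theta-\theta^*\|^2$ over the instances above. As in [1], we seek guarantees that are uniform in $|\mathcal S|$. The difficulty for a lower bound is that the server can correlate each delivered reward with the whole erasure pattern. A hard instance must defeat all such tests at once.

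## 3. Main Results

Assume $NT\ge2$. With the convention $1/0=\infty$, define

$$q=1-p,\qquad\eta=\frac{\bar p-p}{\bar p+p}\le q,\qquad\Psi_j(u,v)=\min\Big\{u^{2j},\frac{v^j}{\beta_jNT}\Big\}.$$

**Theorem 1 (Lower bound).** *Fix any profile and any integer $L\ge1$.*

*(a) If $4\le K\le\tau/9$ and $\rho=1-1/K$, then*

$$\mathcal R^*\ge\frac{\Psi_L(\rho\eta,\rho q)}{200K^2\,\omega(1-\gamma)^2}.$$

*(b) For $m=2$, $\tau=L+1$ and $\omega=1/(162L^2)$, every protocol has error at least*

$$\frac{\gamma^2\,\Psi_L(\eta,q)}{1024(1-\gamma)^2}$$

*on some instance whose value function is exactly $\phi^\top\theta^*$.*

For the upper bound, let $\tilde\eta=\max\{\eta,1-2p\}$. This equals $\eta$ whenever $p+\bar p\ge1$, and in particular when $\bar p=1$.

**Theorem 2 (Upper bound).** *Let $F=(\tau+\lceil1/p\rceil)\lceil\log_2NT\rceil$ and $T\ge m(m+1)F$. For a universal constant $C$ and every profile,*

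$$\mathcal R^*\le\frac{Cm^4F^2}{\lambda^4}\,\max_{j\ge0}\Psi_j(\tilde\eta,q).$$

*The protocol uses no feedback. Each agent stores one data-dependent bit and sends one bit per round.*

**Discussion:** Taking $L=1$ and $K=4$ in Theorem 1(a) shows that memoryless agents have error $\Omega(\eta^2/(\omega(1-\gamma)^2))$ for all $N$ and $T$. Thus any fixed amount of state dependence rules out the guarantee of [1], whatever quantizer and server are used. A window of any fixed length also leaves a positive floor. For longer memories, the two theorems give the following.

**Corollary 1.** *Fix $m,\omega,\gamma,p,\bar p$. Let $NT\to\infty$ with $\tau\to\infty$, $\tau=(NT)^{o(1)}$ and $T/(\tau\log NT)\to\infty$.*

*(i) For $\beta_j=\beta^j$, we have $\mathcal R^*=(NT)^{-1+o(1)}$ if and only if $\beta\ge1-p$.*

*(ii) If $0<\beta<1-p$ and $p+\bar p\ge1$, then $\mathcal R^*=(NT)^{-E+o(1)}$, where*

$$E=\frac{2\log(1/\eta)}{2\log(1/\eta)+\log((1-p)/\beta)}.$$

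*(iii) If $p+\bar p\ge1$, a window of length $(t+o(1))\log NT$ has $\mathcal R^*=(NT)^{-\min\{1,\,2t\log(1/\eta)\}+o(1)}$.*

Above the threshold, a small change to `QFedTD` suffices. As in [1], let $\mathcal Q$ be an unbiased quantizer with $\mathbb E\|\mathcal Q(x)-x\|^2\le\zeta\|x\|^2$, and put $\zeta'=\max\{1,\zeta\}$.

**The `HoldFedTD` Algorithm.** Each agent has a register, initially zero. In round $k$, with probability $p/2$, it overwrites the register with $\mathcal Q(g(\theta_k,o_{i,k}))$. It then transmits the register. The server knows the overwrite coins and uses only the first delivered copy of each stored packet. If such a copy $h$ was stored $j\ge0$ rounds earlier, the server adds

$$\frac{2\alpha}{N}(1-p/2)^{-j}\,h$$

to its model. It broadcasts the result $\theta_{k+1}$ at the end of the round.

This algorithm needs no acknowledgments, and it tolerates a much larger class of channels.

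**Assumption 1.** In each round, given the past, the agents' transitions are drawn independently from $P$. Fresh independent coins and quantizer randomness are drawn next. Given all of this, each $b_{i,k}$ equals 1 with probability at least $p$.

**Theorem 3.** *Let $\delta_k=\|\theta_k-\theta^*\|$ and $B=\max\{1,\|\theta^*\|^2,\delta_0^2\}$. There are universal constants $C_0,C_1$ such that, under Assumption 1 and for $\alpha\le\lambda/(C_0\tau\zeta')$, `HoldFedTD` satisfies*

$$\mathbb E[\delta_T^2]\le9B\Big(1-\frac{\alpha\lambda p}2\Big)^T+C_1B\Theta,\qquad\Theta=\frac{\alpha\tau\zeta'}{\lambda N}+\frac{\alpha^2\zeta'}{\lambda^2}.\tag{2}$$

Take $\alpha=2\log(NT)/(\lambda pT)$ and $T\ge2C_0N\tau\zeta'\log(NT)/(\lambda^2p)$. The first term of $\Theta$ then dominates, and

$$\mathbb E[\delta_T^2]=O\Big(\frac{\zeta'}p\cdot\frac{B\tau\log NT}{\omega^2(1-\gamma)^2NT}\Big).$$

This is the rate and burn-in of [1, Corollary 1], with mixing measured here in total variation. The erasures may now be non-stationary, depend on all states and packet contents, and strike all agents together.

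**Remark 1.** Definition 1 requires lifetimes to be independent of the data and the erasures. The hard instances have $O(mL2^L(NT)^2)$ states. When $p+\bar p<1$, we obtain the critical rate $1-p$, but our exponents below it, and for windows, do not match. We have not optimized the dependence of Theorems 1 and 2 on $m,\omega,\gamma$.

## 4. Proofs of the Main Results

**Outline of the proofs.** For Theorem 1, we write a channel that always erases as a *signed* mixture of admissible channels. This lets us alter a reward only on the event that $L$ consecutive packets are lost. The mixture has total mass $\eta^{-L}$ in absolute value, which limits the alteration to order $\eta^L$. Theorem 2 uses the dual object, a signed weight on erasure patterns. For Theorem 3, we show that random holding simulates error feedback without bias.

### 4.1 The lower bound

A *ticket* is a triple $(x,y,\mathbf z)\in\{\pm1\}^2\times\{p,\bar p\}^L$. Given a ticket, let $\mathbf b\in\{0,1\}^L$ have independent Bernoulli$(z_j)$ coordinates.

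**Lemma 1 (Key Technical Result).** *For $0\le\Delta\le\eta^L/8$, there are strictly positive ticket laws $D^0,D^+,D^-$ with the following properties.*

1. *We have $|D^\pm-D^0|\le D^0/2$. Under $D^\pm$, the pair $(x,y)$ has law $\frac14(1-xy/2\pm\Delta x)$.*
2. *The law of $(y,\mathbf b,x\mathbf 1\{\mathbf b\ne0\})$ is the same under $D^+$ and $D^-$.*
3. *The KL divergence between the two laws of $(x,y,\mathbf b)$ is at most $32\Delta^2/q^L$.*

*Proof.* Set $\nu(p)=\bar p/(\bar p-p)$ and $\nu(\bar p)=-p/(\bar p-p)$. Then

$$\sum_z\nu(z)=1,\qquad\sum_zz\,\nu(z)=0,\qquad\sum_z|\nu(z)|=1/\eta.\tag{3}$$

Write $\nu(\mathbf z)=\prod_j\nu(z_j)$, and define the probability law

$$w(\mathbf z)=\tfrac12\mathbf 1\{\mathbf z=(p,\dots,p)\}+\tfrac12\eta^L|\nu(\mathbf z)|.$$

Let

$$D^0=\tfrac14(1-xy/2)\,w(\mathbf z),\qquad D^\pm=D^0\pm\tfrac14\Delta x\,\nu(\mathbf z).$$

Since $D^0\ge\eta^L|\nu(\mathbf z)|/16$, these are positive probability laws satisfying Property 1.

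By (3), the $\nu$-mixture of the laws of $\mathbf b$ is the point mass at zero. Hence $(x,y,\mathbf b)$ has law

$$\tfrac14\big[(1-xy/2)W(\mathbf b)\pm\Delta x\mathbf 1\{\mathbf b=0\}\big],$$

where $W$ is the law of $\mathbf b$ under $w$. Summing over $x$ when $\mathbf b=0$ gives Property 2.

The two laws differ in four cells, by $\Delta/2$ in each. Because $W(0)\ge q^L/2$ and $\Delta\le q^L/8$, each such cell has probability at least $q^L/32$. Bounding KL by $\chi^2$ gives Property 3. $\square$

**The hard chains.** A trajectory consists of independent episodes, each passing through ages $0,1,\dots,\Lambda$. Let $G$ be geometric on $\{1,2,\dots\}$ with mean $K$. We use $\Lambda=G$ for part (a), and $\Lambda=L-1+G$ for part (b).

Call an episode *long* if $\Lambda\ge L$, and put $\varkappa=\mathbb P(\Lambda\ge L)$. In the chain with sign $\pm$, a long episode draws its ticket from $D^\pm$. Any other episode draws it from $D^0$. We set

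$$\Delta^2=\frac1{64}\min\Big\{\eta^{2L},\frac{q^L}{\varkappa\beta_LNT}\Big\}.\tag{4}$$

The states and their delivery probabilities are as follows.

| Age | State | $z(\cdot)$ |
|---|---|---|
| $0$ | $(0,x)$ | $\bar p$ |
| $1\le j\le L$ | $(j,x,y,\mathbf z)$ | $z_j$ |
| above $L$ | a resting state $\partial$ | $\bar p$ |

The state does not record $\Lambda$. At age $1\le j\le L$, the episode ends with probability $\mathbb P(\Lambda=j\mid\Lambda\ge j,x,y,\mathbf z)$. From age $L$ onward, the ending probability is $1/K$ whatever the ticket. The process is therefore a Markov chain. It is irreducible because the ticket laws are positive, and aperiodic because $\partial$ has a self-loop. In a long episode starting at time $t$, the deliveries in rounds $t,\dots,t+L-1$ form the vector $\mathbf b$ of Lemma 1.

We append to the state an index $\iota\in[m]$ and a tag in $[5(NT+1)^2]$, both redrawn uniformly at every step. The initial state is a copy of $\partial$. The *visible part* of a state consists of its age (or $\partial$), its index, and $y$ when present. A *renaming* is a permutation of the states that preserves visible parts and fixes $s_0$.

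**Lemma 2.** *Give both chains the same features and rewards. Suppose that features depend only on the visible part, and rewards only on the visible part and, at age zero, on $x$. Let $\theta^\pm$ be the two TD solutions. Every protocol has error at least $\|\theta^+-\theta^-\|^2/8$ on some renaming of one of the two instances.*

*Proof.* Draw the renaming uniformly at random. Consider a record containing the seed, all indices, the initial resting periods, and the lengths, values of $y$ and delivery bits of all episodes starting before $T$. It also contains the delivery bits of the initial resting periods. Finally, it contains each episode's $x$, except when the episode is long, has $\mathbf b=0$, and starts at a time $t$ with $H_{i,t}\le L$.

The record and the names of the visited states determine everything the server receives. This follows by induction on the round. An omitted reward is available only in rounds $t,\dots,t+L-1$, and all of that agent's packets in those rounds are erased.

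Condition on the seed and the episode lengths, whose law does not depend on the sign. The episodes are then independent. By Property 2, only long episodes with $H_{i,t}>L$ contribute to the KL divergence between the records. Each agent starts at most $T/2$ episodes before time $T$, and the seed is independent of the trajectories. The expected number of contributing episodes is thus at most $NT\varkappa\beta_L/2$. By Property 3 and (4), the divergence is at most $1/4$. Pinsker's inequality bounds the total variation distance by $\sqrt{1/8}$.

It remains to include the names. With probability at least $0.9$, independently of the record, the $NT$ new tags and the initial tag are all distinct. On this event the visited states are distinct. Their names are then uniformly random distinct names with the prescribed visible parts, under either sign.

The server's two views are therefore within total variation $\sqrt{1/8}+0.1<1/2$. For every $\hat\theta$,

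$$\|\hat\theta-\theta^+\|^2+\|\hat\theta-\theta^-\|^2\ge\tfrac12\|\theta^+-\theta^-\|^2.$$

Integrating over the common part of the two laws and averaging over the sign proves the claim. $\square$

**Proof of Theorem 1(a).** Take $\Lambda=G$, so that $\varkappa=\rho^{L-1}$. By Property 1, the ending probability at each positive age lies in $[2/(3K),2/K]$. From any state, the next state has positive age with probability at least $1/2$. Hence, with probability at least $1/(3K)$, a fresh episode starts exactly two steps later. This minorization gives $d(2k)\le e^{-k/(3K)}$. Since $2\lceil3K\ln4\rceil\le9K\le\tau$, we have $d(\tau)\le1/4$.

Let $R=x\mathbf 1\{\text{age}=0\}$ and $\phi=\sqrt{m\omega}\,e_\iota$, so that $\mathbb E_\pi[\phi\phi^\top]=\omega I$. Episodes have mean length $K+1$, and so $\pi(R)=\pm\varkappa\Delta/(K+1)$. Substitution into $\bar g$ shows that

$$\theta^\pm=\frac{\pi(R)}{(1-\gamma)\sqrt{m\omega}}\,(1,\dots,1)^\top.$$

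By Lemma 2,

$$\mathcal R^*\ge\frac{\varkappa^2\Delta^2}{2(K+1)^2\omega(1-\gamma)^2}.$$

Finally, $\varkappa^2\Delta^2\ge\Psi_L(\rho\eta,\rho q)/64$ by (4), and $K+1\le5K/4$. $\square$

**Proof of Theorem 1(b).** Take $\Lambda=L-1+G$ with $K=8L$. Every episode is long, so $\Delta^2=\Psi_L(\eta,q)/64$ and the ages evolve independently of the tickets. From any state, the chain is at rest after $L+1$ steps with probability at least $(1-1/K)^{L+1}\ge3/4$. Thus $d(L+1)\le1/4$.

Let $f_0=\mathbf 1\{\text{age}=0\}$, and define

$$f_1=y\mathbf 1\{\text{age}=1\},\qquad f_2=(1-\gamma)\sum_{k\ge0}\gamma^kP^kf_0,\qquad\phi=(f_1,f_2)/\sqrt2.$$

The function $f_2$ takes values in $[0,1]$, depends only on the age, and is the same for both signs. Episodes have mean length $9L$, and $\mathbb Ey=0$. Hence $\pi(f_1^2)=\pi(f_2)=1/(9L)$ and $\pi(f_1f_2)=0$. It follows that $\mathbb E_\pi[\phi\phi^\top]\succeq I/(162L^2)$.

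Put $\kappa=1/(2(1-\Delta^2))\in[1/2,1]$ and $R=(\gamma\kappa xf_0+f_1)/2$. Property 1 gives $\mathbb E[y\mid x]=\kappa(-x\pm\Delta)$. Therefore

$$Pf_1=\kappa(-x\pm\Delta)f_0,\qquad f_2-\gamma Pf_2=(1-\gamma)f_0.$$

These identities show that the Bellman equation $V-\gamma PV=R$ is solved by

$$V=\phi^\top\theta^\pm,\qquad\theta^\pm=\frac1{\sqrt2}\Big(1,\ \pm\frac{\gamma\kappa\Delta}{1-\gamma}\Big).$$

Lemma 2 completes the proof. $\square$

### 4.2 The matching protocol

**Proof of Theorem 2.** Let $\Psi^*=\max_j\Psi_j(\tilde\eta,q)$, so that $1/(NT)\le\Psi^*<1$. Let $L\ge1$ be the least integer with $\tilde\eta^{2L}\le\Psi^*$. Since $\tilde\eta\le q$, we have $L\le\lceil1/p\rceil\lceil\log_2NT\rceil$. Minimality of $L$ implies

$$q^j/\beta_j\le NT\,\Psi^*\qquad(0\le j<L).\tag{5}$$

Set $c=\min\{2,2/(p+\bar p)\}$. Then $|1-cb|\le1$ for $b\in\{0,1\}$, and $|1-cz|\le\tilde\eta$ for $z\in[p,\bar p]$.

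The affine map $\bar g$ is determined by $m(m+1)$ scalar *targets*, namely the coordinates of $\bar g(\vartheta)$ for $\vartheta\in\{0,e_1,\dots,e_m\}$. Divide time into frames of length $F$ and assign targets to frames cyclically.

Consider one agent and one frame whose last $L$ rounds begin at $t$. The agent rounds the assigned coordinate of $g(\vartheta,o_t)$, without bias, to $Z\in\{\pm3\}$. The seed supplies an independent lifetime $H$ with $\mathbb P(H>j)=\beta_j$. The agent repeats $Z$ for $\min\{H,L\}$ rounds and otherwise sends dummy bits. Let $J\ge0$ be the first lag with $b_{t+J}=1$. The server computes

$$Y=Z\,\frac{\mathbf 1\{J<\min(H,L)\}}{\beta_J}\Big(1-\prod_{j=0}^{L-1}(1-cb_{t+j})\Big),$$

with $Y=0$ when the indicator vanishes.

The last factor is zero when $J\ge L$. Averaging over $H$, and then over the erasures, therefore gives

$$\mathbb E[Y\mid Z,\text{trajectory}]=Z\Big(1-\prod_{j=0}^{L-1}\big(1-cz(s_{t+j+1})\big)\Big).$$

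The product has absolute value at most $\tilde\eta^L$.

Now condition on the past at the start of the frame. The law of $s_t$ is within total variation $d(F-L)\le1/(NT)$ of $\pi$. The conditional bias of $Y$ is thus at most $3\tilde\eta^L+6/(NT)\le9\sqrt{\Psi^*}$. By (5), its conditional second moment is at most

$$36\sum_{j<L}q^j/\beta_j\le36L\,NT\,\Psi^*.$$

Each target receives at least $NT/(2m(m+1)F)$ such variables. Their conditionally centered parts are orthogonal, so their average has mean-square error $O(m^2F^2\Psi^*)$.

Let $\hat g$ be the affine map built from these averages, and let $\Xi=\sup_{\|\theta\|\le1/\lambda}\|\hat g(\theta)-\bar g(\theta)\|$. Summing over entries gives $\mathbb E\,\Xi^2=O(m^4F^2\Psi^*/\lambda^2)$. The server outputs a minimizer $\hat\theta$ of $\|\hat g\|$ on this ball. By (1),

$$\lambda\|\hat\theta-\theta^*\|\le\|\bar g(\hat\theta)\|\le\|\hat g(\theta^*)\|+\Xi\le2\Xi.\qquad\square$$

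**Proof of Corollary 1.** Take $K=\tau/9$. Then $\rho\to1$, and the prefactors in Theorems 1(a) and 2 are $(NT)^{o(1)}$. The choice $L=1$ gives $\mathcal R^*\ge(NT)^{-1-o(1)}$ for every profile.

If $\beta\ge q$, then $\max_j\Psi_j(\tilde\eta,q)=1/(NT)$. If $0<\beta<q$, the decreasing and increasing terms of $\Psi_j(\eta,q)$ cross at

$$j_*=\frac{\log NT}{2\log(1/\eta)+\log(q/\beta)},$$

where both equal $(NT)^{-E}$. Theorem 1(a) with $L=\lceil j_*\rceil$ gives $\mathcal R^*\ge(NT)^{-E-o(1)}$, and $E<1$. The case $\beta=0$ is the memoryless floor. This proves (i). When $\tilde\eta=\eta$, Theorem 2 gives the matching bound in (ii).

For a window of length $L$, we have $\max_j\Psi_j(\eta,q)=\max\{1/(NT),\eta^{2L}\}$ and $\Psi_L(\rho\eta,\rho q)=(\rho\eta)^{2L}$. This proves (iii). $\square$

### 4.3 Analysis of `HoldFedTD`

**Proof of Theorem 3.** Put $a=\alpha p$ and $\varrho=1-a\lambda/2$, and note that $a\tau\le\lambda/C_0$. Below, $C$ and $\lesssim$ involve universal constants that do not depend on $C_0$, which we take sufficiently large.

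Let $I_{i,k}$ be the overwrite coin, $g_{i,k}=g(\theta_k,o_{i,k})$ and $h_{i,k}=\mathcal Q(g_{i,k})$. Starting from $\ell_{i,0}=0$, define

$$u_{i,k}=\frac{2I_{i,k}}p\,h_{i,k}+\frac{1-I_{i,k}}{1-p/2}\,\ell_{i,k},\qquad\ell_{i,k+1}=(1-b_{i,k})u_{i,k}.$$

Thus $\ell_{i,k}$ is the weighted packet still awaiting delivery. The server's update is $\theta_{k+1}=\theta_k+\frac aN\sum_ib_{i,k}u_{i,k}$.

Let $\ell_k=\frac1N\sum_i\ell_{i,k}$ and $G_k(\theta)=\frac1N\sum_ig(\theta,o_{i,k})$. The virtual error $\epsilon_k=\theta_k-\theta^*+a\ell_k$ satisfies

$$\epsilon_{k+1}=\epsilon_k+av_k,\qquad v_k=G_k(\theta_k)+\xi_k,\qquad\xi_k=\frac1N\sum_i(u_{i,k}-\ell_{i,k}-g_{i,k}).$$

The current erasures have cancelled. Given the past and the current transitions, the summands of $\xi_k$ are independent and centered. Their second moments are at most $8\zeta'\|g_{i,k}\|^2/p+2p\|\ell_{i,k}\|^2$.

We argue by induction. Suppose that $\mathbb E\delta_k^2\le10B$ for all $k\le t$, as holds for $t=0$.

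*Step 1: Undelivered packets.* For $k\le t$ we have $\mathbb E\|g_{i,k}\|^2\lesssim B$. Assumption 1 gives

$$\mathbb E\|\ell_{i,k+1}\|^2\le(1-p)\,\mathbb E\|u_{i,k}\|^2\le(1-p/2)\,\mathbb E\|\ell_{i,k}\|^2+\frac{4\zeta'}p\mathbb E\|g_{i,k}\|^2.$$

Consequently,

$$\mathbb E\|a\ell_k\|^2\lesssim\alpha^2\zeta'B\quad(k\le t+1),\qquad\mathbb E\|\xi_k\|^2\lesssim\frac{\zeta'B}{pN}\quad(k\le t).\tag{6}$$

*Step 2: Markovian noise.* Define

$$\psi(\epsilon,s)=\sum_{j\ge0}\Big(\mathbb E[g(\theta^*+\epsilon,o_j)\mid s_0=s]-\bar g(\theta^*+\epsilon)\Big),\qquad\psi_k(\epsilon)=\frac1N\sum_i\psi(\epsilon,s_{i,k}).$$

Since $\sum_jd(j)\le2\tau$, the map $\psi(\cdot,s)$ is affine and $8\tau$-Lipschitz, with $\|\psi(0,s)\|\le12\tau\sqrt B$. If $\mathcal F_k$ is the history before round $k$, the Markov property gives

$$\mathbb E[G_k(\theta^*+\epsilon)+\psi_{k+1}(\epsilon)-\psi_k(\epsilon)\mid\mathcal F_k]=\bar g(\theta^*+\epsilon).\tag{7}$$

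Both $g(\theta^*,\cdot)$ and $\psi(0,\cdot)$ have stationary mean zero, and the trajectories are independent. With $n_k=1/N+d(k)^2$, we obtain

$$\mathbb E\|G_k(\theta^*)\|^2+\tau^{-2}\,\mathbb E\|\psi_k(0)\|^2\lesssim Bn_k.\tag{8}$$

Set $X_k=\mathbb E\|\epsilon_k\|^2$ and $\mathcal V_k=X_k+2a\,\mathbb E\langle\epsilon_k,\psi_k(\epsilon_k)\rangle$. By (8) and Young's inequality,

$$|\mathcal V_k-X_k|\le X_k/2+Ca^2\tau^2Bn_k.\tag{9}$$

*Step 3: Drift.* Expanding $\mathcal V_{k+1}$ and using (1), (7) and the centering of $\xi_k$ yields

$$\mathcal V_{k+1}-\mathcal V_k\le-2a\lambda X_k+4a\,\mathbb E\big[\|\epsilon_k\|\,\|a\ell_k\|\big]+\mathbb E\,\mathcal E_k,$$

where

$$\mathcal E_k=a^2\|v_k\|^2+2a\big[\langle\epsilon_{k+1},\psi_{k+1}(\epsilon_{k+1})\rangle-\langle\epsilon_k,\psi_{k+1}(\epsilon_k)\rangle\big].$$

By (6), the middle term is at most $a\lambda X_k/2+Ca\alpha^2\zeta'B/\lambda$. Because $\psi_{k+1}$ is affine and $a\tau\le1$,

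$$\mathcal E_k\lesssim a^2\tau\big(\|v_k\|^2+\|\epsilon_k\|^2+\tau^{-2}\|\psi_{k+1}(0)\|^2\big).$$

Moreover, (6), (8) and the Lipschitz property give

$$\mathbb E\|v_k\|^2\lesssim X_k+Bn_k+\alpha^2\zeta'B+\frac{\zeta'B}{pN}.$$

For large $C_0$, the resulting term $Ca^2\tau X_k$ is at most $a\lambda X_k/2$. Combining these estimates with (9), we find that for $k\le t$,

$$\mathcal V_{k+1}\le\varrho\,\mathcal V_k+CB\big(a\lambda\Theta+a^2\tau d(k)^2\big).\tag{10}$$

*Step 4: Closing the induction.* We have $\mathcal V_0\le2B$. The decay of $d(k)$ gives $d(k)^2\lesssim\varrho^k$ and $\sum_k\varrho^{-k-1}d(k)^2\lesssim\tau$. Iterating (10) and applying (9) yields

$$X_{t+1}\le(4+Ca^2\tau^2)B\varrho^{t+1}+CB\Theta.$$

Since $\delta_{t+1}^2\le2\|\epsilon_{t+1}\|^2+2\|a\ell_{t+1}\|^2$, the bound (6) gives (2) at time $t+1$. Finally, $\Theta\le2/C_0$. Choosing $C_0\ge2C_1$ makes the right side of (2) at most $10B$, which closes the induction. $\square$

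## 5. A Numerical Example

We evaluate Corollary 1 at $p=0.6$, the value used in the simulations of [1], and $\bar p=1$. Here $\eta=1/4$.

**Observation 1: The Effect of Forgetting.** The speedup degrades continuously below $\beta=0.4$.

| Retention $\beta$ | $\ge0.4$ | $0.2$ | $0.1$ | $0.025$ |
|---|---|---|---|---|
| Minimax error, up to $(NT)^{o(1)}$ | $(NT)^{-1}$ | $(NT)^{-4/5}$ | $(NT)^{-2/3}$ | $(NT)^{-1/2}$ |

**Observation 2: The Effect of Signed Weights.** The critical window length is asymptotically $0.25\log_2NT$. Counting each sample once if any copy arrives leaves a worst-case bias of order $0.4^L$, which requires a window of about $0.38\log_2NT$. The signed weights of Theorem 2 close this gap, and Theorem 1 shows that no code or feedback scheme can improve the constant $0.25$.
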